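\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sO}{\mathcal{O}}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Convergence Proof for Regression-Based Single-Point Zeroth-Order Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-point zeroth-order methods minimize a function using one new function value per iteration. The L-ReSZO method of Chen and Ren estimates the gradient by linear regression on the most recent values. Under an assumption on the regression error, they proved an $\sO(1/T)$ rate for smooth nonconvex objectives and a linear rate for strongly convex ones. We give a short proof of both theorems under the hypotheses of their analysis, with better constants. The proof describes the whole regression window by one number, the radius of a ball around the current iterate that contains it. This radius satisfies a linear inequality in itself, and solving that inequality bounds the gradient error. The same proof covers a warm-up phase with a small fixed smoothing radius, and an example shows that this radius cannot be left unrestricted.
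\end{abstract}

\section{Introduction}

We study the problem
\begin{align}\label{eq:problem}
\min_{\bx\in\R^d} f(\bx),
\end{align}
where $f$ is smooth and an algorithm can observe its values but not its gradients. Zeroth-order (ZO) methods for \eqref{eq:problem} build a search direction from values at randomly perturbed points. Single-point methods \cite{flaxman,zhang} make one query per iteration, and their classical guarantees are weaker than those of two-point methods \cite{ns}.

Chen and Ren \cite{cr} introduced a single-point method, L-ReSZO, that fits a linear model to the last $m$ queries. Their main results, Theorems~1 and~2 of \cite{cr}, match the two-point rates up to a factor $C_d$ that measures the accuracy of the regression.

\textbf{Motivation}. The regression uses old data, so its error depends on earlier steps, which depend on earlier errors. The analysis in \cite{cr} follows the window one index at a time. It telescopes the distances between queries, expands each increment into a step and two perturbations, and regroups the result as a sum of past gradient norms. A separate lemma then compares these norms with the current one by compounding a one-step ratio bound $m$ times. This leads us to ask:

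\vspace{3pt}
``\emph{Can the whole regression window be controlled by a single inequality?}''
\vspace{3pt}

\textbf{Contribution}. It can. Let $\eta$ be the step size and $L$ the smoothness constant, and let $r$ be the radius of the smallest ball centered at the iterate $\bx_t$ that contains the window. Gradients in this ball have norm at most $\|\nabla f(\bx_t)\|+Lr$. They bound the moves made in the window, and at most $m$ moves lead from $\bx_t$ to any point of the window. Therefore
\begin{align}\label{eq:idea}
r\le 2m\eta\big(\|\nabla f(\bx_t)\|+Lr\big),
\end{align}
which can be solved for $r$. We obtain the following results.
\begin{itemize}
\item[1)] (\emph{Short Proof}). We derive both theorems of \cite{cr} from \eqref{eq:idea} and two textbook inequalities. The gradient comparison lemma and the sums over the window are no longer needed, and the constants improve (Table~\ref{tab:compare}).
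\item[2)] (\emph{Warm-Up Phase}). The algorithm in \cite{cr} starts with a fixed smoothing radius, whereas its proof takes the radius to be adaptive from the start. Our argument covers both the adaptive radius and a small fixed one. We also show that both theorems are false for an unrestricted fixed radius (Appendix~\ref{app:warm}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The two proofs, for step size $\eta=C/(mC_dL)$. The constants in the middle column are read off from \cite[Appendix B.2]{cr}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Chen and Ren \cite{cr} & This work\\
\midrule
Distances between queries & telescoped and regrouped sums & at most $2r$\\
Past gradient norms & separate lemma, $m$-fold recursion & at most $\|\nabla f(\bx_t)\|+Lr$\\
Admissible $C$ & up to $1/(16\sqrt8)\approx1/45$ & up to $1/10$\\
Decrease per step & $\frac{\eta}{8}\|\nabla f(\bx_t)\|^2$ & $\frac{3\eta}{8}\|\nabla f(\bx_t)\|^2$\\
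\bottomrule
\end{tabular}
\end{table}

\textbf{Related Work}. The closest work is \cite{cr}, which contains the only earlier proof of these theorems that we know. We keep two of its ideas: to aim for a bound on the relative gradient error, and to carry a bound on the step length through an induction. Our contribution is the way the induction is closed. The relative error bound is the classical norm condition \cite{carter,berahas}. Solving for a drift that appears on both sides of an inequality is also a known device, familiar from a priori estimates for differential equations and from the analysis of random reshuffling \cite{mkr}. Srikant and Ying \cite{sy} bound the drift over a window in terms of its last iterate, and Cohen et al.\ \cite{cohen} use stale gradients only when they were computed near the current iterate.

A different route to such results treats the method as gradient descent with delays and uses sequence lemmas \cite{gop,fj} or a Lyapunov function. A recent short analysis of this kind, for aggregated gradient methods, is that of Zhu, Heath and Mitra \cite{zhm}. It adds a weighted sum of past squared steps to $f-f^*$, proves that the total contracts, and bounds the initial value of the total in a separate lemma. The theorems of \cite{cr} are stated in terms of $f(\bx_m)-f^*$ alone, with no prefactor in the linear rate, so that route would need a further argument here. Our proof needs neither the weights nor the extra lemma.

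\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $[N]:=\{1,\dots,N\}$, and $f^*:=\inf f$, which we take to be finite. If $\nabla f$ is $L$-Lipschitz, integration along the segment from $\bx$ to $\by$ gives
\begin{align}\label{eq:upper}
f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\tfrac L2\|\by-\bx\|^2 .
\end{align}
The function $f$ is $\mu$-strongly convex if the reverse inequality holds with $\mu>0$ in place of $L$. In that case $\mu\le L$, and minimizing both sides of the reverse inequality over $\by$ gives the Polyak--\L{}ojasiewicz inequality \cite{polyak}
\begin{align}\label{eq:pl}
\|\nabla f(\bx)\|^2\ge2\mu\big(f(\bx)-f^*\big).
\end{align}
The convergence proof uses no other outside results.

\section{Regression-Based Single-Point Zeroth-Order Optimization}

We recall L-ReSZO \cite[Algorithm 1]{cr}. Iteration $t$ evaluates $f$ once, at
\[
\hat\bx_t=\bx_t+\delta_t\bu_t,
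\]
where the $\bu_t$ are independent uniform unit vectors and $\delta_t\ge0$ is the smoothing radius. Iterations $t=0,\dots,m-1$ form a warm-up phase. They use the residual-feedback update \cite{zhang} with a step size $\tilde\eta$ and a radius $\delta_t=\tilde\delta$:
\begin{align}\label{eq:warm}
\bx_{t+1}=\bx_t-\tilde\eta\,\frac{d}{\tilde\delta}\big(f(\hat\bx_t)-f(\hat\bx_{t-1})\big)\bu_t .
\end{align}
At $t=0$ there is no previous value, and we set $\bx_1=\bx_0$. The convergence proof does not depend on these choices and allows any warm-up that satisfies Condition~\ref{cond} below.

For $t\ge m$, the method sets
\begin{align}\label{eq:update}
\delta_t=\|\bx_t-\bx_{t-1}\|,\qquad \bx_{t+1}=\bx_t-\eta\bg_t,
\end{align}
where $\bg_t$ is the minimum-norm solution of the least squares problem
\begin{align}\label{eq:ls}
\min_{\bg\in\R^d}\ \sum_{i=1}^{m-1}\big(f(\hat\bx_t)+\langle\bg,\hat\bx_{t-i}-\hat\bx_t\rangle-f(\hat\bx_{t-i})\big)^2 .
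\end{align}

\section{Theoretical Convergence Analysis}\label{sec:analysis}

Let $\xi_t:=\bg_t-\nabla f(\bx_t)$ be the gradient error. We work under the two assumptions of \cite{cr}.

\begin{assumption}\label{as:smooth}
For some $L>0$ and all $\bx,\by\in\R^d$, we have $\|\nabla f(\bx)-\nabla f(\by)\|\le L\|\bx-\by\|$.
\end{assumption}

\begin{assumption}\label{as:reg}
There is a constant $C_d\ge1$ such that, for all $t\ge m$,
\[
\|\bg_t-\nabla f(\hat\bx_t)\|\le C_d\frac L2\max_{i\in[m-1]}\|\hat\bx_{t-i}-\hat\bx_t\| .
\]
\end{assumption}

The normalization $C_d\ge1$ is also made in \cite[Appendix B.2]{cr}. Assumption~\ref{as:reg} is a hypothesis of the theorems there, as it is here, and we make no claim about the size of $C_d$. The remaining hypothesis concerns the warm-up.

\begin{condition}\label{cond}
For every $k\in[m]$,
\begin{align}\label{eq:short}
\max\big\{\|\bx_k-\bx_{k-1}\|,\ \delta_k\big\}\le2\eta\|\nabla f(\bx_{k-1})\| .
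\end{align}
\end{condition}

\begin{remark}[Comparison of hypotheses]
The analysis in \cite{cr} takes $\delta_k=\|\bx_k-\bx_{k-1}\|$ during the warm-up as well; see the footnote in the proof of its Lemma~1. The two entries of the maximum then coincide, and Condition~\ref{cond} is exactly Condition~1 of \cite{cr}. For a fixed warm-up radius, \eqref{eq:short} also asks that $\tilde\delta$ be small. Appendix~\ref{app:warm} shows that this can be arranged, and that some restriction on $\tilde\delta$ is necessary.
\end{remark}

The results below are deterministic: they hold for every realization of the directions $\bu_t$ for which the hypotheses hold. The only step that is not routine is the following lemma, which comes from solving \eqref{eq:idea}. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:reg} and Condition~\ref{cond} hold, with $\eta=\frac{C}{mC_dL}$ and $0<C\le\frac1{10}$. Then
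\[
\|\xi_t\|\le5C\,\|\nabla f(\bx_t)\|\qquad\text{for all }t\ge m .
\]
\end{lemma}

The relative error is thus at most $1/2$, and the usual analysis of gradient descent gives both rates.

\begin{theorem}\label{thm:nonconvex}
Under the hypotheses of Lemma~\ref{lem:main}, for every $T>m$,
\[
\frac1T\sum_{t=m}^{T-1}\|\nabla f(\bx_t)\|^2\le\frac{8}{3C}\cdot\frac{mC_dL\,\big(f(\bx_m)-f^*\big)}{T}.
\]
\end{theorem}

\begin{theorem}\label{thm:convex}
Under the hypotheses of Lemma~\ref{lem:main}, if $f$ is $\mu$-strongly convex, then for every $T>m$,
\[
f(\bx_T)-f^*\le\Big(1-\frac{3C}{4}\cdot\frac{\mu}{mC_dL}\Big)^{T-m}\big(f(\bx_m)-f^*\big).
\]
\end{theorem}

For $d<m=\sO(d)$ these are Theorems~1 and~2 of \cite{cr}, with explicit constants.

\section{Conclusion}

Both convergence theorems for L-ReSZO follow from one inequality for the radius of the regression window. The least squares problem enters only through Assumption~\ref{as:reg}, so the proof applies to any gradient estimator with the same error bound. Bounding $C_d$ rigorously for the queries that L-ReSZO generates is a separate question, which is treated heuristically in \cite{cr} and is not addressed here.

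\appendix

\section{Proofs for Theoretical Convergence Analysis}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix $t\ge m$ and suppose that \eqref{eq:short} holds for all $k\in[t]$, as it does when $t=m$. By induction, it suffices to prove the bound on $\xi_t$ together with \eqref{eq:short} for $k=t+1$.

Put $G:=\|\nabla f(\bx_t)\|$, and let $r$ be the largest distance from $\bx_t$ to the points
\[
\bx_{k-1},\ \hat\bx_k\qquad(t-m<k\le t).
\]
For these $k$, smoothness gives $\|\nabla f(\bx_{k-1})\|\le G+Lr$. By \eqref{eq:short}, both $\bx_{k-1}$ and $\hat\bx_k$ therefore lie within $2\eta(G+Lr)$ of $\bx_k$. Each of them is reached from $\bx_t$ in at most $m$ such moves, namely $t-k$ moves back to $\bx_k$ and then one more. Since $2m\eta L\le\frac15$,
\[
r\le2m\eta(G+Lr)\le2m\eta G+\tfrac15r,\qquad\text{so}\qquad r\le\tfrac52m\eta G .
\]
Any two of the queries $\hat\bx_k$ are at most $2r$ apart, so Assumptions~\ref{as:reg} and~\ref{as:smooth} give
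\[
\|\xi_t\|\le\|\bg_t-\nabla f(\hat\bx_t)\|+\|\nabla f(\hat\bx_t)-\nabla f(\bx_t)\|\le C_dLr+Lr\le2C_dLr\le5CG .
\]
Finally, $\delta_{t+1}=\|\bx_{t+1}-\bx_t\|\le\eta(G+\|\xi_t\|)\le2\eta G$, which is \eqref{eq:short} for $k=t+1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:nonconvex} and~\ref{thm:convex}]
Let $t\ge m$. We use \eqref{eq:upper} with $\eta L\le1$, complete the square in the standard way (as in \cite{page}), and apply Lemma~\ref{lem:main} with $5C\le\frac12$:
\[
f(\bx_{t+1})-f(\bx_t)\le-\eta\langle\nabla f(\bx_t),\bg_t\rangle+\frac\eta2\|\bg_t\|^2
=\frac\eta2\big(\|\xi_t\|^2-\|\nabla f(\bx_t)\|^2\big)\le-\frac{3\eta}8\|\nabla f(\bx_t)\|^2 .
\]
Summing over $m\le t<T$ and using $f(\bx_T)\ge f^*$ proves Theorem~\ref{thm:nonconvex}. Inserting \eqref{eq:pl} instead gives $f(\bx_{t+1})-f^*\le(1-\frac34\eta\mu)(f(\bx_t)-f^*)$. The factor is positive because $\eta\mu\le\eta L\le1$, and iterating proves Theorem~\ref{thm:convex}.
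\end{proof}

\section{Study of the Warm-Up Radius in Condition~\ref{cond}}\label{app:warm}

This appendix concerns the warm-up \eqref{eq:warm} with a fixed radius $\tilde\delta$. It is not used in the proofs above.

\subsection{A Small Radius Suffices}

Let $\eta$ be as in Lemma~\ref{lem:main} and suppose $G_0:=\|\nabla f(\bx_0)\|>0$. Choose $0<\tilde\delta\le\eta G_0$. Since $f$ is bounded on bounded sets, we can then choose $\tilde\eta>0$ so small that every warm-up step has length at most $\eta G_0$, whatever the directions. For $k\in[m]$, smoothness gives $\|\nabla f(\bx_{k-1})\|\ge(1-m\eta L)G_0\ge G_0/2$. Hence Condition~\ref{cond} holds.

\subsection{An Arbitrary Radius Does Not}

The footnote in the proof of \cite[Lemma 1]{cr} says, without proof, that the analysis extends to a non-adaptive warm-up. Any such extension has to restrict $\tilde\delta$.

\begin{proposition}\label{prop:example}
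Let $d=1$, $m=2$ and $f(x)=x^2/2$, so that $L=\mu=1$. For all $\eta,K>0$ there are $x_0,\tilde\eta,\tilde\delta>0$ such that the following holds with probability at least $1/4$. Assumption~\ref{as:reg} holds with $C_d=1$, and $|x_k-x_{k-1}|\le2\eta|f'(x_{k-1})|$ for $k=1,2$, but $|x_3|>K|x_2|$.
\end{proposition}

Since $K$ is arbitrary, dropping $\delta_k$ from \eqref{eq:short} would make Theorem~\ref{thm:nonconvex} false at $T=4$ and Theorem~\ref{thm:convex} false at $T=3$, for any choice of absolute constants.

\begin{proof}
Take $1<x_0<2$ and $0<\tilde\eta<\eta$, and consider the event $u_0=-1$, $u_1=1$, which has probability $1/4$. The warm-up gives
\[
x_1=x_0,\qquad\hat x_1=x_0+\tilde\delta,\qquad x_2=(1-2\tilde\eta)x_0,
\]
so both step bounds hold. If $t\ge2$ and $\hat x_t\ne\hat x_{t-1}$, then \eqref{eq:ls} returns the secant slope $g_t=(\hat x_t+\hat x_{t-1})/2$. This satisfies the inequality of Assumption~\ref{as:reg} with $C_d=1$.

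We check that, for almost all parameters, consecutive queries never coincide. For $t\ge2$ we have $\hat x_t=x_t\pm(x_t-x_{t-1})$. Until the first coincidence, the state $z_t:=(x_t,x_{t-1},\hat x_{t-1})$ is therefore updated by one of two linear maps. Both are invertible, because $z_{t+1}=0$ forces $x_t=\hat x_t=0$, then $x_{t-1}=0$, and then $\hat x_{t-1}=0$. For either sign, the equation $\hat x_t=\hat x_{t-1}$ confines $z_t$ to a plane. Thus a coincidence can occur only if $z_2$ lies in a fixed countable union of planes. The map $(x_0,\tilde\eta,\tilde\delta)\mapsto z_2$ is a diffeomorphism onto its image, so this excludes only a null set of parameters.

Outside that set, Assumption~\ref{as:reg} holds for all $t\ge2$, and
\[
x_3=x_2-\frac\eta2\big(\hat x_2+x_0+\tilde\delta\big).
\]
Here $|x_2|$ and $|\hat x_2|$ are bounded in terms of $\eta$ alone. Choosing parameters outside the null set with $\tilde\delta$ large enough gives $|x_3|>K|x_2|$.
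\end{proof}

\end{document}
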